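# Worst-case convergence rates of payoff distribution in robust coalitional games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed payoff allocation and bargaining algorithms of Raja and Grammatico for robust coalitional games with $N$ agents. We measure time in *sweeps*, i.e., intervals of any length over which the network is jointly connected and the constraints used by the agents determine the robust core. Suppose that this core is nonempty, the weights are doubly stochastic with self-weights and link weights bounded away from zero, and the operators are linearly regular, e.g. projections. We prove that both algorithms converge linearly in the number of sweeps. The rate is independent of the coalitional values, of the number of value functions and of the lengths of the sweeps. For fixed algorithm parameters, $N^{(1+o(1))N}$ sweeps halve the distance to a consensual payoff in the robust core. On a game with two value functions this many are necessary, whichever admissible operators the agents choose. For projections, we also allow an empty robust core. If the robust $\varepsilon$-core is nonempty and an analogous sweep condition holds, the proposals approach a ball of radius $N^{(1/2+o(1))N}\varepsilon$ around one of its points. The exponent $1/2$ is optimal.

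## I. Introduction

In a transferable utility coalitional game, a group of agents must divide the value of their cooperation. A division lies in the core if no coalition can do better on its own. When the values of the coalitions are uncertain, one looks for a division in the core of every possible game, that is, in the robust core.

Nedić and Bauso [2] analyzed a projection-based bargaining process for such games. Raja and Grammatico [1] then proposed two operator-theoretic schemes: payoff allocation with nonexpansive operators, and bargaining with paracontractions. Their Theorems 1 and 2 give convergence to a consensual payoff in the robust core. They require a nonempty robust core, finitely many operators, and finitely many doubly stochastic matrices. Connectivity and every operator must also recur within windows of a fixed length $Q$. No rate is proved.

Convergence of distributed fixed-point iterations under weaker network assumptions is studied in [4], [5]. The authors of [6], [7] obtain rates when each agent has one fixed set or operator and the network is uniformly connected. For centralized iterations, [8] gives linear rates when each operator recurs within bounded windows. These rates involve regularity constants of the instance and require bounded windows. Estimates valid for every order of the operators are known for centralized products of projections onto subspaces [9], [10] and polyhedral cones [11]. For inconsistent linear constraints, boundedness of such products is studied in [12]–[14].

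To our knowledge, the worst-case speed of the algorithms in [1] has not been determined, nor whether a better choice of operators can substantially improve it.

*Motivational example*: Let $z_j$ be the forecast net production of prosumer $j$. A coalition $S$ pools its energy and buys any shortfall at unit price, so its value is

$$v_z(S):=\min\Big\{0,\sum_{j\in S}z_j\Big\}.\tag{1}$$

Different forecasts of a known total give a robust game. They may range over a continuum, and an extreme forecast may be absent for arbitrarily long periods. Neither situation is covered by [1]. We will see that games of the form (1) with only two forecasts already exhibit the worst-case order of convergence time.

*Contribution*: We leave both algorithms unchanged. Throughout, the weights satisfy Assumption 2 below, which is weaker than the weight assumptions in [1].

- For a nonempty robust core and linearly regular operators, we prove an explicit linear rate per sweep for payoff allocation. The family of value functions may be infinite and the sweeps may have unbounded lengths. A weaker regularity condition, automatic in the setting of [1], still gives convergence (Section III);
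- We prove the same for bargaining (Section IV);
- For relaxed projections, we remove nonemptiness of the robust core and bound the distance of all proposals from one point of a nonempty robust $\varepsilon$-core (Section V);
- We show that the dependence of the rate on $N$ is optimal up to a factor $N^{o(N)}$, and that on doubly stochastic networks no admissible operators do better. For projections, the error bound of Section V is optimal in the same sense (Section VI).

*Notation*: Norms are Euclidean and $\mathbb B(u,\rho)$ is a closed ball. The indicator vector of a coalition $S$ is $\mathbf 1_S$, and $x(S):=\mathbf 1_S^\top x$. We write $\operatorname{proj}_X$ and $\operatorname{dist}(\cdot,X)$ for the projection onto and the distance from $X$. Stacked vectors are written $\boldsymbol x=\operatorname{col}(x_1,\dots,x_N)$, and $\mathcal A$ is the set of those whose blocks are all equal.

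*Operator-theoretic definitions*: A map $T$ is *quasi-nonexpansive with respect to* $X$ if $\|T(x)-y\|\le\|x-y\|$ for all $x$ and all $y\in X$. Nonexpansive maps have this property with $X=\operatorname{fix}(T)$. A *paracontraction* is a continuous map for which the inequality is strict whenever $y\in\operatorname{fix}(T)$ and $x\notin\operatorname{fix}(T)$. The *relaxed projection* $T=\mathrm{Id}+\lambda(\operatorname{proj}_X-\mathrm{Id})$, $\lambda\in(0,2]$, onto a nonempty closed convex set satisfies

$$\|x-y\|^2-\|T(x)-y\|^2\ge\lambda(2-\lambda)\operatorname{dist}(x,X)^2\qquad\forall y\in X.\tag{2}$$

## II. Background on Coalitional Games

Let $\mathcal I=\{1,\dots,N\}$, $N\ge2$. Let $\mathcal S$ be the collection of nonempty proper coalitions that may object to a payoff. In [1], all of them may.

**Definition 1 (Robust game and robust $\varepsilon$-core).** A robust game is a nonempty, possibly infinite, family $\mathcal V$ of value functions $v:2^{\mathcal I}\to\mathbb R$ that share the value $v(\mathcal I)$ and satisfy $\bar v(S):=\sup_{v\in\mathcal V}v(S)<\infty$ for all $S$. For $\varepsilon\ge0$, its robust $\varepsilon$-core is

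$$\mathcal C_\varepsilon:=\{x\in\mathbb R^N\mid x(\mathcal I)=\bar v(\mathcal I),\ x(S)\ge\bar v(S)-\varepsilon\ \ \forall S\in\mathcal S\}.\qquad\square$$

Thus $\mathcal C_0$ is the robust core, and $\mathcal C_\varepsilon$ is the strong $\varepsilon$-core [18] of $\bar v$.

At iteration $k$, agent $i$ holds some $v_i^k\in\mathcal V$ and checks a collection $\mathcal S_i^k\subseteq\mathcal S$.

**Definition 2 (Local set).** The local set of agent $i$ at iteration $k$ is

$$\mathcal X_i^k:=\{x\in\mathbb R^N\mid x(\mathcal I)=\bar v(\mathcal I),\ x(S)\ge v_i^k(S)\ \ \forall S\in\mathcal S_i^k\}.\qquad\square$$

Checking all coalitions gives the instantaneous core. Checking those that contain $i$ gives the bounding set of agent $i$. Every local set contains $\mathcal C_0$ and is defined by inequalities $a^\top x\ge b$ with $a$ in

$$\mathcal N:=\{\pm\mathbf 1_S\mid S\in\mathcal S\cup\{\mathcal I\}\}.$$

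Our rates depend on the game only through $N$ and the following two numbers.

**Definition 3 (Rank and defect).** Let $d:=\dim\operatorname{span}\mathcal N$. The orthogonality defect of linearly independent vectors $a_1,\dots,a_m$ is $\prod_l\|a_l\|\big/\sqrt{\det[a_l^\top a_{l'}]}$, which is at least $1$. Let $\Theta$ be the largest defect of a linearly independent subset of $\mathcal N$. $\square$

These Gram determinants are positive integers, so

$$d\le N,\qquad\Theta\le N^{d/2}.\tag{3}$$

The next assumption is used in Sections III and IV and dropped in Section V.

**Assumption 1.** $\mathcal C_0\ne\varnothing$. $\square$

## III. Distributed Payoff Allocation

### A. Distributed payoff allocation algorithm

Each agent holds a proposal $x_i^k\in\mathbb R^N$, with arbitrary initial value. The allocation algorithm of [1] is

$$x_i^{k+1}=(1-\alpha_k)x_i^k+\alpha_kT_i^k(\hat x_i^k),\qquad\hat x_i^k:=\sum_jw_{ij}^kx_j^k.\tag{4}$$

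Write $W^k=[w_{ij}^k]$ and $P^k=[p_{ij}^k]:=(1-\alpha_k)I+\alpha_kW^k$.

**Assumption 2 (Weights).** There are $\gamma,\underline\pi>0$ such that, for all $k$:

1. $W^k$ is row stochastic, and its diagonal entries and its nonzero entries are at least $\gamma$;
2. $(\pi^{k+1})^\top P^k=(\pi^k)^\top$, where $(\pi^k)$ is a sequence of probability vectors with entries at least $\underline\pi$. $\square$

For doubly stochastic weights, the second condition holds with $\pi_i^k=\underline\pi=1/N$. It also holds for row-stochastic weights that satisfy the first condition on uniformly jointly strongly connected graphs, provided the step sizes are bounded away from zero [7, Lemma 1].

**Assumption 3 (Admissible operators).** Each $T_i^k$ is quasi-nonexpansive with respect to $\mathcal X_i^k$. $\square$

The identity is admissible, so we must also ask the operators to make progress.

**Definition 4 (Regularity for allocation).** Let $g_i^k(x):=\|T_i^k(x)-x\|$. The operators are *regular* if, for each $i$ and each bounded sequence $(z^k)$, $g_i^k(z^k)\to0$ implies $\operatorname{dist}(z^k,\mathcal X_i^k)\to0$. They are *linearly regular* with constant $\mu\in(0,1]$ if $g_i^k(x)\ge\mu\operatorname{dist}(x,\mathcal X_i^k)$ for all $i,k,x$. $\square$

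The projections and over-projections ($\lambda=2$) used in [1] have $\mu=1$.

Let $G^k$ be the undirected graph that joins $i$ and $j$ when $w_{ij}^k+w_{ji}^k>0$.

**Definition 5 (Sweep).** A finite interval $J$ of iterations is a sweep if $\bigcup_{k\in J}G^k$ is connected and $\bigcap_{k\in J}\bigcap_i\mathcal X_i^k=\mathcal C_0$. We denote by $n(k)$ the largest number of disjoint sweeps in $\{0,\dots,k-1\}$. $\square$

The agents need not recognize the sweeps, and no single agent needs to see every value function. We measure the initial error by

$$R_\varepsilon:=\min_{y\in\mathcal C_\varepsilon}\Big(\underline\pi^{-1}\sum_i\pi_i^0\|x_i^0-y\|^2\Big)^{1/2}.$$

For $\pi_i^0=\underline\pi=1/N$, this equals $\operatorname{dist}(\boldsymbol x^0,\mathcal A\cap\mathcal C_\varepsilon^N)$.

**Theorem 1 (Rate of payoff allocation).** Let Assumptions 1–3 hold, let $\alpha_k\in[\eta,1-\eta]$ for some $\eta\in(0,1/2]$, and let $n(k)\to\infty$.

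(i) If the operators are regular, then all proposals in (4) converge to the same point $\bar x\in\mathcal C_0$.

(ii) If they are linearly regular with constant $\mu$, then, for all $k$,

$$\max_i\|x_i^k-\bar x\|\le2R_0\Big(1+\frac1\Gamma\Big)^{-\frac12\lfloor n(k)/N\rfloor},\qquad\Gamma:=\frac{12(N+1)^2\,9^d\,\Theta^2}{\underline\pi\,\eta\,\gamma\,\mu^2},\tag{5}$$

where $9^d\Theta^2\le(9N)^N$. $\square$

### B. Convergence Analysis

During a long sweep, many small steps could add up to a large displacement while the Lyapunov function hardly decreases. We exclude this by constructing a small ball that the proposals cannot leave.

Let $\mathcal L$ be the finite set of subspaces spanned by subsets of $\mathcal N$. Fix $\kappa>1$. For $L\in\mathcal L$, let $\psi(L)$ be $\kappa^{\dim L}$ times the largest defect of a basis of $L$ taken from $\mathcal N$, with $\psi(\{0\})=1$. For $h>0$, define the convex function

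$$V_h(x):=\max_{L\in\mathcal L}\big\{\operatorname{dist}(x,L)^2+h^2\psi(L)^2\big\}.\tag{6}$$

**Lemma 1 (Separation).** Let $L$ attain the maximum in (6), and set $u:=x-\operatorname{proj}_L(x)$ and $\ell:=h\psi(L)$. Then:

(i) $\|x-u\|^2+h^2\le\ell^2$ and $\ell\le\kappa^d\Theta h$;

(ii) each $a\in\mathcal N$ satisfies either $a^\top u=0$ or $|a^\top u|\ge\sqrt{\kappa^2-1}\,\ell\|a\|$. $\square$

*Proof.* (i) Comparison with the subspace $\{0\}$ gives $\|u\|^2+\ell^2\ge\|x\|^2+h^2$. By Pythagoras' theorem, this is the first claim. The second follows from the definition of $\psi$.

(ii) If $a\in L$, then $a^\top u=0$. Otherwise, let $\nu:=\operatorname{dist}(a,L)\in(0,\|a\|]$ and $L^+:=L+\mathbb Ra$. Appending $a$ to a basis of $L$ multiplies its defect by $\|a\|/\nu$, so $\psi(L^+)\ge\kappa\psi(L)\|a\|/\nu$. Moreover, $\operatorname{dist}(x,L^+)^2=\|u\|^2-(a^\top u)^2/\nu^2$. Since $L$ is a maximizer,

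$$(a^\top u)^2\ge\ell^2(\kappa^2\|a\|^2-\nu^2)\ge(\kappa^2-1)\ell^2\|a\|^2.\qquad\blacksquare$$

We call a ball $\mathbb B(u,\rho)$ *compatible* with $y\in\mathcal C_0$ if every local set that meets the ball contains the midpoint $(u+y)/2$.

**Lemma 2 (Compatible balls).** Let $y\in\mathcal C_0$.

(i) For each $u$, all sufficiently small balls centered at $u$ are compatible with $y$.

(ii) For each $x$ and $h>0$, there is a ball $\mathbb B(u,\rho)$ compatible with $y$ such that $\|x-u\|+h\le\rho\le\sqrt2\,3^d\Theta h$. $\square$

*Proof.* We first show that $\mathbb B(u,\rho)$ is compatible if each $a\in\mathcal N$ satisfies

$$a^\top(u-y)=0\quad\text{or}\quad|a^\top(u-y)|\ge2\rho\|a\|.\tag{7}$$

Let $m:=(u+y)/2$. Take a local set containing some $z\in\mathbb B(u,\rho)$, and one of its defining inequalities, with normal $a$ and right-hand side $b$. If $a^\top(u-y)\ge0$, then $a^\top m\ge a^\top y\ge b$. Otherwise, (7) gives $a^\top m\ge a^\top u+\rho\|a\|\ge a^\top z\ge b$. Hence the set contains $m$.

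Since $\mathcal N$ is finite, (7) holds for small $\rho$, which proves (i). For (ii), apply Lemma 1 to $x-y$ with $\kappa=3$, obtaining $u_0$ and $\ell$. Then $u:=y+u_0$ and $\rho:=\sqrt2\,\ell$ satisfy (7) and both bounds. $\blacksquare$

Next, we use the weighted quadratic Lyapunov function of [6] and its local decrements:

$$E^k(y):=\sum_i\pi_i^k\|x_i^k-y\|^2,\qquad D_i^k(y):=\sum_jp_{ij}^k\|x_j^k-y\|^2-\|x_i^{k+1}-y\|^2.$$

The function $D_i^k$ is affine in $y$. Expanding the two convex combinations in (4) gives

$$\begin{aligned}D_i^k(y)={}&\alpha_k(1-\alpha_k)\|x_i^k-T_i^k(\hat x_i^k)\|^2+\alpha_k\sum_jw_{ij}^k\|x_j^k-\hat x_i^k\|^2\\&+\alpha_k\big(\|\hat x_i^k-y\|^2-\|T_i^k(\hat x_i^k)-y\|^2\big).\end{aligned}\tag{8}$$

Hence $D_i^k\ge0$ on $\mathcal X_i^k$. By Assumption 2,

$$E^k(y)-E^{k+1}(y)=\sum_i\pi_i^{k+1}D_i^k(y)\ge\underline\pi\sum_iD_i^k(y)\qquad\forall y\in\mathcal C_0.\tag{9}$$

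Define the residual

$$r_i^k:=\max\Big\{\operatorname{dist}(x_i^k,\mathcal X_i^k),\ \max_{j:\,w_{ij}^k>0}\|x_i^k-x_j^k\|\Big\}.$$

Relations (8) and (9), and the next lemma, hold for all step sizes $\alpha_k\in(0,1]$.

**Lemma 3 (Confinement).** Let Assumptions 1–3 hold, and let $J=\{s,\dots,t-1\}$ contain $N$ disjoint sweeps. Let $y\in\mathcal C_0$ and $\delta>0$ satisfy

$$\max_{k\in J}\max_ir_i^k\le\delta,\qquad\sum_{k\in J}\sum_iD_i^k(y)\le\delta^2.\tag{10}$$

Let $\mathbb B(u,\rho)$ be compatible with $y$, with $\|x_1^s-u\|+(N+1)\delta\le\rho$. Then $(u+y)/2\in\mathcal C_0$, and $x_i^t\in\mathbb B(u,\rho)$ for every $i$. $\square$

*Proof.* Let $H^s:=\{1\}$, and let $H^{k+1}$ be the union of the connected components of $G^k$ that meet $H^k$. Set $m:=(u+y)/2$ and, for $s\le k\le t$,

$$b_k:=\Big(\|x_1^s-u\|^2+\sum_{l=s}^{k-1}\sum_iD_i^l(y)\Big)^{1/2}\le\rho-N\delta.$$

We prove by induction that

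$$\|x_i^k-u\|\le b_k+(|H^k|-1)\delta\qquad\forall i\in H^k.\tag{11}$$

This holds for $k=s$. Assume it for some $k<t$, and put $\beta:=(|H^{k+1}|-1)\delta$. Each $i\in H^{k+1}$ is joined to $H^k$ by a path in $G^k$ with at most $|H^{k+1}|-|H^k|$ edges. The proposals at the two ends of an edge differ by at most $\delta$. Therefore,

$$\|x_i^k-u\|\le b_k+\beta\le\rho-\delta\qquad\forall i\in H^{k+1}.$$

Since $r_i^k\le\delta$, the local set of each such agent meets the ball. By compatibility,

$$m\in\mathcal X_i^k\qquad\forall i\in H^{k+1}.\tag{12}$$

Fix $i\in H^{k+1}$. As $D_i^k$ is affine and nonnegative at $m$,

$$D_i^k(u)=2D_i^k(m)-D_i^k(y)\ge-D_i^k(y).$$

Every $j$ with $p_{ij}^k>0$ belongs to $H^{k+1}$. Consequently,

$$\|x_i^{k+1}-u\|^2\le(b_k+\beta)^2+D_i^k(y)\le(b_{k+1}+\beta)^2,$$

which completes the induction.

During each sweep, the set $H^k$ gains an agent unless it already equals $\mathcal I$. It thus equals $\mathcal I$ after the first $N-1$ sweeps. By (12), $m$ belongs to all local sets of the last sweep, so $m\in\mathcal C_0$. Finally, (11) with $k=t$ gives $x_i^t\in\mathbb B(u,\rho)$ for all $i$. $\blacksquare$

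It remains to bound the residuals by the decrements.

**Lemma 4 (Residual bound).** Under the hypotheses of Theorem 1, for all $y\in\mathcal C_0$ and all $j$ with $w_{ij}^k>0$,

$$\max\big\{\|x_i^k-\hat x_i^k\|+g_i^k(\hat x_i^k),\ \|x_i^k-x_j^k\|\big\}^2\le\frac6{\eta\gamma}D_i^k(y).\tag{13}$$

In the linearly regular case, $(r_i^k)^2\le6D_i^k(y)/(\eta\gamma\mu^2)$. $\square$

*Proof.* We have $\alpha_k\ge\eta$ and $\alpha_k(1-\alpha_k)\ge\eta/2$. By the Cauchy–Schwarz inequality, for all $A,B\ge0$,

$$(2A+B)^2\le\frac6{\eta\gamma}\big(\alpha_k\gamma A^2+\alpha_k(1-\alpha_k)B^2\big).\tag{14}$$

Take $A=\|x_i^k-\hat x_i^k\|$ and $B=\|x_i^k-T_i^k(\hat x_i^k)\|$. Then $g_i^k(\hat x_i^k)\le A+B$, so (8) and (14) bound the first entry in (13). For $j\ne i$, (8) also gives

$$\|x_i^k-x_j^k\|^2\le2A^2+2\|x_j^k-\hat x_i^k\|^2\le2D_i^k(y)/(\eta\gamma).$$

The last claim follows from $\operatorname{dist}(x_i^k,\mathcal X_i^k)\le A+g_i^k(\hat x_i^k)/\mu$ and $\mu\le1$. $\blacksquare$

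*Proof (Theorem 1).* (i) By (9), the proposals are bounded and $\sum_{k,i}D_i^k(y)<\infty$ for every $y\in\mathcal C_0$. By (13) and regularity, $r_i^k\to0$.

Let $u$ be a cluster point of $(x_1^k)$ and $y:=\operatorname{proj}_{\mathcal C_0}(u)$. Take $\rho>0$ small enough for Lemma 2(i), and let $\delta:=\rho/(N+2)$. Choose $s$ such that $\|x_1^s-u\|\le\delta$ and (10) holds for all $t>s$. Since $n(k)\to\infty$, Lemma 3 applies for all large $t$. Thus all proposals eventually stay in $\mathbb B(u,\rho)$. As $\rho$ can be arbitrarily small, they converge to $u$. Lemma 3 also gives $(u+y)/2\in\mathcal C_0$. Since $y$ is the point of $\mathcal C_0$ nearest to $u$, this forces $u=y$.

(ii) Let $E_*^k:=\min_{y\in\mathcal C_0}E^k(y)$, attained at $y^k$. By (9), $E_*^k$ is nonincreasing. Let $\{s,\dots,t-1\}$ contain $N$ disjoint sweeps, and set

$$y:=y^s,\qquad\Delta:=E^s(y)-E^t(y)\le E_*^s-E_*^t.$$

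By (9) and Lemma 4, condition (10) holds whenever $\delta^2>6\Delta/(\underline\pi\eta\gamma\mu^2)$. Apply Lemma 2(ii) with $x=x_1^s$ and $h=(N+1)\delta$, and then Lemma 3. By convexity of $E^t$,

$$2E_*^t\le2E^t\Big(\frac{u+y}2\Big)\le E^t(u)+E^t(y)\le2\cdot9^d\Theta^2(N+1)^2\delta^2+E_*^s-\Delta.$$

Letting $\delta$ decrease to its lower bound yields $2E_*^t\le(\Gamma-1)\Delta+E_*^s$. Since $\Gamma\ge1$ and $\Delta\le E_*^s-E_*^t$, we obtain

$$E_*^t\le\frac\Gamma{\Gamma+1}E_*^s.\tag{15}$$

Hence $E_*^k\le(1+1/\Gamma)^{-\lfloor n(k)/N\rfloor}E_*^0$. For $t\ge k$, (9) gives $\underline\pi\|x_i^t-y^k\|^2\le E_*^k$. Both $x_i^k$ and the limit $\bar x$ from (i) therefore lie within $(E_*^k/\underline\pi)^{1/2}$ of $y^k$. This proves (5). $\blacksquare$

### C. Discussion

Part (i) recovers Theorem 1 of [1]. Indeed, a finite family of nonexpansive operators with $\operatorname{fix}(T_i^k)=\mathcal X_i^k$ is regular. To see this, pass to a subsequence on which the operator is constant and $z^k$ converges; the limit is a fixed point by continuity. Under the assumptions of [1], any $Q+1$ consecutive iterations form a sweep.

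The proof of (i) also applies if the local sets are replaced by any finite family of closed convex sets containing $\mathcal C_0$, as Assumption 5 of [1] formally permits. In that case, Lemma 2(i) holds because a small ball around $u$ meets only those sets that contain $u$. This qualitative argument follows the cluster-point idea of Elsner, Koltracht and Neumann [3]. The main new content is (ii), which rests on the explicit radius in Lemma 2(ii).

The theorem also covers randomly drawn value functions, as in the simulations of [1]. Let the graph be fixed and connected, let $2\le|\mathcal V|<\infty$, and let all agents use the core of a value function drawn uniformly and independently at each iteration. Almost surely, the gaps between occurrences of a value function are unbounded. However, disjoint blocks of $|\mathcal V|$ iterations are sweeps independently with a fixed positive probability. So $n(k)$ grows linearly, and (5) gives almost sure geometric convergence in $k$.

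## IV. Distributed Bargaining Protocol

### A. Distributed bargaining algorithm

The bargaining protocol of [1] is

$$x_i^{k+1}=M_i^k(\hat x_i^k),\tag{16}$$

that is, (4) with $\alpha_k=1$ and $T_i^k=M_i^k$. Assumptions 2 and 3 are read accordingly. In [1], the local sets are the bounding sets. Since (16) has no inertial term, the operator itself must decrease distances.

**Definition 6 (Regularity for bargaining).** The operators $M_i^k$ are regular, or linearly regular with constant $\mu$, if for every $y\in\mathcal C_0$ the respective condition of Definition 4 holds with

$$g_i^k(x):=\big(\|x-y\|^2-\|M_i^k(x)-y\|^2\big)^{1/2}.\qquad\square$$

**Theorem 2 (Rate of bargaining).** Let Assumptions 1–3 hold and let $n(k)\to\infty$. If the operators are regular, then all proposals in (16) converge to the same point $\bar x\in\mathcal C_0$. If they are linearly regular with constant $\mu$, then (5) holds with $\eta:=1$. $\square$

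### B. Convergence Analysis

*Proof (Theorem 2).* For $y\in\mathcal C_0$, identity (8) reads

$$D_i^k(y)=\sum_jw_{ij}^k\|x_j^k-\hat x_i^k\|^2+g_i^k(\hat x_i^k)^2.$$

By $(A+B)^2\le2A^2+2B^2$ and the triangle inequality, the square of each entry in (13) is at most $2D_i^k(y)/\gamma$. Thus Lemma 4 holds with $\eta=1$. That lemma was the only place where $\alpha_k<1$ was used, so the proof of Theorem 1, including (15), applies unchanged. $\blacksquare$

### C. Discussion

A finite family of paracontractions with $\operatorname{fix}(M_i^k)=\mathcal X_i^k$ is regular, by the subsequence argument in Section III-C. Hence we recover Theorem 2 of [1]. By (2), relaxed projections are linearly regular when $\lambda(2-\lambda)\ge\mu^2$. This includes the protocol of [2], with $\mu=1$, and all the bargaining operators simulated in [1].

Now let the weights be doubly stochastic. Then $NE_*^k=\operatorname{dist}(\boldsymbol x^k,\mathcal A\cap\mathcal C_0^N)^2$. Since $(1+1/\Gamma)^\Gamma\ge2$, (15) and (3) show that either algorithm halves this distance within

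$$N\lceil2\Gamma\rceil\le N^{(1+o(1))N}\tag{17}$$

sweeps, provided that $1/\gamma$, $1/\eta$ and $1/\mu$ are at most polynomial in $N$.

## V. Payoff Distribution with an Empty Robust Core

### A. Approximate payoff distribution

The robust core can be empty even when every game in $\mathcal V$ has a nonempty core. In contrast, $\mathcal C_\varepsilon$ is nonempty for all large $\varepsilon$. We now drop Assumption 1 and restrict the operators.

**Assumption 4 (Relaxed projections).** The local sets are nonempty, and the operators are relaxed projections onto them with parameters $\lambda_i^k$. For some $\mu\in(0,1]$, one of the following holds:

1. the agents run (4) with $\alpha_k\in[\eta,1-\eta]$, $\eta>0$, and $\lambda_i^k\in[\mu,2]$;
2. they run (16) with $\lambda_i^k(2-\lambda_i^k)\ge\mu^2$, in which case $\eta:=1$. $\square$

Define

$$c:=\max\Big\{\frac{\eta\gamma\mu^2}6,\ \inf_{i,k}\lambda_i^k(2-\lambda_i^k)\Big\}\in(0,1].$$

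For projections, $c=1$.

A finite interval is an *$\varepsilon$-sweep* if its union graph is connected and each $S\in\mathcal S$ is checked during it by some agent with $v_i^k(S)\ge\bar v(S)-\varepsilon$. Let $n_\varepsilon(k)$ count disjoint $\varepsilon$-sweeps as in Definition 5.

**Theorem 3 (Approach to the robust $\varepsilon$-core).** Let Assumptions 2 and 4 hold. Let $\varepsilon>0$ be such that $\mathcal C_\varepsilon\ne\varnothing$ and $n_\varepsilon(k)\to\infty$. Then there is $\bar x\in\mathcal C_\varepsilon$ such that, for all $k$,

$$\max_i\|x_i^k-\bar x\|\le2R_\varepsilon\Big(1+\frac1\Gamma\Big)^{-\frac12\lfloor n_\varepsilon(k)/N\rfloor}+\Big(\frac8c\Big)^{d+1}\Theta\,\varepsilon,\tag{18}$$

with $\Gamma$ as in (5). $\square$

### B. Convergence Analysis

We show that errors in the coalitional values do not accumulate. The idea of confining the difference of two trajectories to an invariant convex set comes from the theory of polyhedral Skorokhod maps [15], [16]. Here, the set is a sublevel set of (6).

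**Lemma 5 (Sensitivity).** Consider two runs $(x_i^k)$ and $(\tilde x_i^k)$ that satisfy Assumptions 2 and 4. Suppose that they differ only in the values of the checked coalitions, and that these differ by at most $\varepsilon>0$. Then $\|x_i^k-\tilde x_i^k\|\le(8/c)^{d+1}\Theta\varepsilon$ for all $i$ and $k$. $\square$

*Proof.* Let $K:=5/c$, $\kappa:=K+3\le8/c$ and $V:=V_{\kappa\varepsilon}$. Note that $\sqrt{\kappa^2-1}>K+2$. Fix $i$ and $k$, abbreviate $\alpha:=\alpha_k$ and $\lambda:=\lambda_i^k$, and write $e_j:=x_j^k-\tilde x_j^k$ and $e^+:=x_i^{k+1}-\tilde x_i^{k+1}$. It suffices to prove

$$V(e^+)\le\max_jV(e_j).\tag{19}$$

Indeed, the initial differences vanish, $V(0)\le(\kappa^{d+1}\Theta\varepsilon)^2$, and $V\ge\|\cdot\|^2$.

*Step 1: form of the update.* Let $\hat e:=\sum_jw_{ij}^ke_j$. Let $z$ be the projection computed by agent $i$ in the first run minus that computed in the second, and let $q:=z-\hat e$. Then $e^+=(1-\alpha)e_i+\alpha(\hat e+\lambda q)$.

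The displacement made by a projection onto a polyhedron is a nonnegative combination of the inward normals of the active constraints. If a constraint with normal $a$ is active in the first run, then $a^\top z\le\varepsilon$, because the second projection satisfies the corresponding constraint. If it is active in the second run, then likewise $(-a)^\top z\le\varepsilon$. Since $\|a\|\ge1$,

$$q\in\operatorname{cone}\{a\in\mathcal N\mid a^\top z\le\varepsilon\|a\|\}.\tag{20}$$

Also, by expansion,

$$\|\hat e+\lambda q\|^2=\|\hat e\|^2-\lambda(2-\lambda)\|q\|^2+2\lambda q^\top z.\tag{21}$$

We next choose $f\in\operatorname{conv}\{e_1,\dots,e_N\}$, $\tau\in[0,2]$ and $\sigma\ge\|q\|$ such that $\omega:=f+\tau q$ satisfies

$$\|\omega-z\|\le\sigma,\qquad\|\omega\|^2\le\max_j\|e_j\|^2-c\sigma^2+2\tau q^\top z.\tag{22}$$

If $\lambda(2-\lambda)\ge c$, take $f=\hat e$, $\tau=\lambda$ and $\sigma=\|q\|$. Then $\omega-z=(\lambda-1)q$, and (22) follows from (21).

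Otherwise, the agents run (4) and $c=\eta\gamma\mu^2/6$. Put $A:=\|e_i-\hat e\|$ and $B:=\|e_i-\hat e-\lambda q\|$. Take $f=(1-\alpha)e_i+\alpha\hat e$, $\tau=\alpha\lambda$ and $\sigma=A+\|q\|$, so that $\omega=e^+$. Both $e_i$ and $\hat e+\lambda q$ lie within $\sigma$ of $z$, hence so does $\omega$. Expanding as in (8) and using (21),

$$\|\omega\|^2\le\max_j\|e_j\|^2-\alpha\gamma A^2-\alpha(1-\alpha)B^2+2\tau q^\top z.$$

Since $\mu\sigma\le A+\lambda\|q\|\le2A+B$, (14) gives (22).

In both situations, $e^+$ is a convex combination of $e_i$ and $\omega$. So (19) follows once we show $V(\omega)\le\max_jV(e_j)$. Apply Lemma 1 to $\omega$ with $h=\kappa\varepsilon$, obtaining $L,u,\ell$.

*Step 2: the case $\sigma\le K\ell$.* Here $\|u-z\|\le(K+1)\ell$ and $\varepsilon\le\ell$. Each generator $a$ in (20) thus satisfies $a^\top u\le(K+2)\ell\|a\|$, and Lemma 1(ii) forces $a^\top u\le0$. Hence $q^\top u\le0$ and $u^\top f\ge u^\top\omega=\|u\|^2$. As $u\perp L$, we get $\operatorname{dist}(f,L)\ge\|u\|$. Therefore,

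$$V(\omega)=\|u\|^2+\ell^2\le V(f)\le\max_jV(e_j).$$

*Step 3: the case $\sigma>K\ell$.* Apply Lemma 1 also to $z$, with $h=\varepsilon$ and the same $\kappa$, obtaining $L',u',\ell'$. Each generator in (20) satisfies $a^\top u'\le2\ell'\|a\|$, hence $a^\top u'\le0$. Thus

$$q^\top z\le q^\top(z-u')\le\sigma\ell'.$$

Since $\|\operatorname{proj}_{L'}(\omega)\|\le\ell'+\sigma$, using $L'$ in the maximum that defines $V(\omega)$ gives

$$\|\omega\|^2-(\ell'+\sigma)^2+\kappa^2\ell'^2\le V(\omega)\le\|\omega\|^2+\ell^2.$$

Hence $\kappa\ell'\le\ell+\ell'+\sigma$. It follows that $(K+2)\ell'\le(1+1/K)\sigma$, so $\ell'\le\sigma/K$. By (22),

$$V(\omega)\le\max_j\|e_j\|^2+\Big(-c+\frac4K+\frac1{K^2}\Big)\sigma^2\le\max_jV(e_j).\qquad\blacksquare$$

*Proof (Theorem 3).* For all $v\in\mathcal V$ and $S\in\mathcal S$, replace $v(S)$ by $\min\{v(S),\bar v(S)-\varepsilon\}$. No value changes by more than $\varepsilon$. The modified game has robust core $\mathcal C_\varepsilon$, and every $\varepsilon$-sweep becomes a sweep. By Theorem 1 or 2, the modified run converges to some $\bar x\in\mathcal C_\varepsilon$, with error at most the first term of (18). Lemma 5 bounds its distance from the actual run by the second term. $\blacksquare$

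### C. Discussion

The agents need not know $\varepsilon$. Theorem 3 does not assert convergence, which can fail, as Theorem 4(iii) shows. It does exclude unlimited drift: one point $\bar x$ serves for all agents and all iterations, however long the sweeps are. For projections, the last term of (18) is at most $8^{N+1}N^{N/2}\varepsilon$.

## VI. Worst-Case Examples

In this section, $N\ge3$ and all nonempty proper coalitions may object. Let $\chi$ be the largest absolute value of an entry of the inverse of an invertible $(N-1)\times(N-1)$ matrix with entries in $\{0,1\}$.

**Lemma 6 (Alon and Vũ [17]).** $\chi=N^{(1/2+o(1))N}$. $\square$

**Theorem 4 (Lower bounds).** There is a robust game with two value functions of the form (1), and with $\mathcal C_0=\{0\}$, for which (i) and (ii) hold. Each has a fixed nonzero initial state. Each holds for all doubly stochastic weights with $w_{ii}^k\ge\gamma$, all choices of $v_i^k\in\mathcal V$, and all operators that satisfy Assumption 3.

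(i) Payoff allocation (4) with $\alpha_k\in[\eta,1-\eta]$ needs at least $\eta\gamma\chi^2/16$ iterations to halve $\operatorname{dist}(\boldsymbol x^k,\mathcal A\cap\mathcal C_0^N)$.

(ii) Bargaining (16) on the bounding sets needs at least $\gamma\chi^2/(4N^2)$ iterations to halve this distance.

(iii) For another game with two value functions and $\varepsilon=1/2$, each algorithm has a run with projections that satisfies the hypotheses of Theorem 3, and for which $\limsup_k\|x_i^k-x\|\ge\chi\varepsilon$ for all $i$ and all $x\in\mathbb R^N$. $\square$

*Proof.* Take a matrix $U$ that attains $\chi$, with the extremal entry in column $l$ of $U^{-1}$. The rows of $U$ are the indicators of coalitions $S_1,\dots,S_{N-1}\subseteq\{1,\dots,N-1\}$. Append one coordinate to column $l$ of $U^{-1}$ to obtain $z\in\mathbb R^N$ with $z(\mathcal I)=0$. Then

$$z(S_l)=1,\qquad z(S_r)=0\quad(r\ne l),\qquad\|z\|\ge\chi.$$

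Pick $j\in S_l$, let $z':=z-\mathbf 1_{\{j\}}+\mathbf 1_{\{N\}}$, and take $\mathcal V=\{v_z,v_{z'}\}$. The core of $v_z$ contains $0$ and $z$, and that of $v_{z'}$ contains $0$ and $z'$. Since $z'(S_l)=0$, the function $\bar v$ vanishes on every $S_r$ and on its complement. Any $x\in\mathcal C_0$ therefore has $x(S_r)=0$ for all $r$ and $x(\mathcal I)=0$. As $U$ is invertible, $\mathcal C_0=\{0\}$.

Let $\boldsymbol z:=\operatorname{col}(z,\dots,z)$. Fix an iteration $k$, and let $\boldsymbol x$, $\hat{\boldsymbol x}$ and $\boldsymbol y$ stack the vectors $x_i^k$, $\hat x_i^k$ and $T_i^k(\hat x_i^k)$. Double stochasticity gives

$$\|\hat{\boldsymbol x}-\boldsymbol z\|^2=\|\boldsymbol x-\boldsymbol z\|^2-\sum_{i,i'}w_{ii'}^k\|x_{i'}^k-\hat x_i^k\|^2\le\|\boldsymbol x-\boldsymbol z\|^2-\gamma\|\hat{\boldsymbol x}-\boldsymbol x\|^2.$$

Suppose that $\boldsymbol\zeta$ has blocks $\zeta_i\in\mathcal X_i^k$ and $\|\boldsymbol\zeta-\boldsymbol z\|\le\sigma$. Replacing $\boldsymbol z$ by $\boldsymbol\zeta$ changes the difference of the two squared distances by at most $2\sigma\|\hat{\boldsymbol x}-\boldsymbol x\|\le\gamma\|\hat{\boldsymbol x}-\boldsymbol x\|^2+\sigma^2/\gamma$. With Assumption 3,

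$$\|\boldsymbol y-\boldsymbol\zeta\|^2\le\|\hat{\boldsymbol x}-\boldsymbol\zeta\|^2\le\|\boldsymbol x-\boldsymbol\zeta\|^2+\sigma^2/\gamma.\tag{23}$$

(i) Start at $\boldsymbol x^0=\boldsymbol z$. At each iteration we can choose $\zeta_i\in\{z,z'\}\cap\mathcal X_i^k$, so $\sigma^2=2N$ works. By (4), (23) and $(1-\alpha_k)/\alpha_k\ge\eta$,

$$\|\boldsymbol x^{k+1}-\boldsymbol\zeta\|^2\le\|\boldsymbol x^k-\boldsymbol\zeta\|^2+\sigma^2/\gamma-\eta\|\boldsymbol x^{k+1}-\boldsymbol x^k\|^2.$$

Moving the center back to $\boldsymbol z$ costs at most $2\sigma\|\boldsymbol x^{k+1}-\boldsymbol x^k\|\le\eta\|\boldsymbol x^{k+1}-\boldsymbol x^k\|^2+\sigma^2/\eta$. Summing over the iterations,

$$\|\boldsymbol x^k-\boldsymbol z\|^2\le2Nk\Big(\frac1\gamma+\frac1\eta\Big)\le\frac{4Nk}{\eta\gamma}.$$

If $\|\boldsymbol x^k\|\le\|\boldsymbol z\|/2$, the left side is at least $N\chi^2/4$. This proves (i).

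(ii) Let $\zeta_i:=z+N\mathbf 1_{\{i\}}-\mathbf 1_{\mathcal I}$. Then $\zeta_i(\mathcal I)=0$, and $\zeta_i(S)\ge z(S)+1\ge\bar v(S)$ for every proper coalition $S\ni i$. So $\zeta_i$ lies in every bounding set of agent $i$. Moreover, $\|\boldsymbol\zeta-\boldsymbol z\|^2\le N^3$, and $\|\boldsymbol\zeta\|^2\ge N\chi^2$ because the $\zeta_i$ have mean $z$.

Starting at $\boldsymbol x^0=\boldsymbol\zeta$, (23) gives $\|\boldsymbol x^k-\boldsymbol\zeta\|^2\le kN^3/\gamma$. Halving the distance therefore requires $kN^3/\gamma\ge N\chi^2/4$.

(iii) For $\theta\in\{0,1\}$, let $v^{(\theta)}(S):=\theta z(S)$ if $S$ is $\mathcal I$, one of the $S_r$, or the complement of one. Let $v^{(\theta)}(S):=-\sum_i|z_i|$ for every other nonempty $S$. The core of $v^{(\theta)}$ is $\{\theta z\}$. Since $|z(S)|\le1$ on the listed coalitions, $z/2\in\mathcal C_{1/2}$.

Use a ring with weights $1/3$, and let the local sets be the cores or the bounding sets. While all agents hold $v^{(\theta)}$, their proposals tend to $\theta z$, by Theorem 1 or 2. Alternating between the two functions after sufficiently long periods produces infinitely many $\varepsilon$-sweeps, and makes both $0$ and $z$ cluster points of every agent's proposals. Any $x$ is at distance at least $\chi/2$ from one of them. $\blacksquare$

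On the same ring, let all agents alternate between $v_z$ and $v_{z'}$, using their cores or bounding sets. Any two consecutive iterations then form a sweep. Together with (17) and Lemma 6, this shows that for fixed $\gamma\le1/3$, $\eta$ and $\mu$, the worst-case halving time of both algorithms on doubly stochastic networks is $N^{(1+o(1))N}$ sweeps. Projections are thus optimal in the worst case, up to a factor $N^{o(N)}$, among all admissible operators. Likewise, (iii) matches the last term of (18) for projections up to such a factor.

These lower bounds concern the distance from the robust core, not the size of the constraint violations. They apply to the iterations (4) and (16), and not to algorithms that store or exchange coalitional constraints.

## VII. Conclusion

With a nonempty robust core, weights as in Assumption 2 and linearly regular operators, distributed payoff allocation and bargaining converge linearly in the number of sweeps. Neither a finite family of games nor bounded sweep lengths are needed. For doubly stochastic weights and fixed parameters, the worst-case halving time is $N^{(1+o(1))N}$ sweeps, and no admissible choice of operators lowers this order. With projections, the analysis extends to games that only have a nonempty robust $\varepsilon$-core, where the worst-case asymptotic error is $N^{(1/2+o(1))N}\varepsilon$.
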